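# Learning about Two Sides at the Optimal Rate: Logarithmic and Minimax Regret for Dynamic Assortment in Online Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two-way learning problem of Roy, Sunar and Swaminathan (2026). A platform shows assortments of $N$ sellers to $T$ customers of $Z$ types, sellers answer their proposals every $K$ periods, and the multinomial logit parameters of both sides are unknown. Their main theorem states a regret of $O(\log^2(NT))$ against a clairvoyant. We obtain $O(\log T)$, for arbitrary arrivals, on every instance where any policy can guarantee sublinear regret. The restriction is necessary: on the other instances every policy has linear regret, so the earlier theorem cannot hold as stated. We determine the exact linear coefficient on those instances and attain it without knowing the parameters. On the instances that admit sublinear regret, our logarithmic algorithm also has worst-case regret $\widetilde O(\sqrt{NZT\min\{1,N/K\}})$ over long horizons. Lower bounds show that both rates are optimal, the second up to logarithmic factors and in parameter ranges that we specify.

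**Keywords:** assortment optimization; two-sided platform; two-way learning; multinomial logit; minimax regret

## 1. Introduction

In a classical assortment problem, a sale occurs as soon as a customer picks a product. On a service platform, the customer's pick is only a proposal, and the seller may decline it or accept a competing one. A good assortment therefore depends on the preferences of both sides and on the proposals that each seller already holds.

Roy, Sunar and Swaminathan (2026), henceforth RSS, introduced the *two-way learning* (TWL) problem to study this setting when neither side's preferences are known. Time consists of $M$ epochs of $K$ periods, so that $T=MK$. One customer arrives per period, and sellers decide at the end of each epoch. Regret is measured against a clairvoyant who knows the parameters and the arrivals. The main theorem of RSS states that their algorithm, TWL-UCB, has regret $O(\log^2(NT))$ on every instance.

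Of the clairvoyant's two advantages, data can remove only the knowledge of the parameters. We separate the two advantages and determine the cost of each.

### 1.1. Summary of Main Results and Contributions

Let $H=\min\{K,N\}$, which bounds the number of matches in an epoch. For an instance $\theta$, let $\rho(\theta)$ be the smallest worst-case loss per epoch of a platform that knows $\theta$ but not the future arrivals. We call $\theta$ *learnable* if $\rho(\theta)=0$. With unit rewards, our results are as follows.

First, we give an algorithm with regret $O(\log T)$ on every learnable instance and every arrival sequence (Theorem 1). Up to logarithms that do not involve $T$, the coefficient of $\log T$ is $NZH/\Delta_{\min}$, where $\Delta_{\min}$ is the optimality gap. The same algorithm has regret $\widetilde O(\sqrt{NZHM}+NZH)$ uniformly over learnable instances. These bounds hold against the full dynamic program, although it has exponentially many states.

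Second, we prove three lower bounds (Theorem 2).

- Every policy loses $\rho(\theta)M$ on some arrival sequence. Hence no sublinear bound can cover more instances than Theorem 1 does.
- The order $NZ\log T/\Delta_{\min}$ is unavoidable already for $K=1$.
- The worst-case regret in excess of $\rho(\theta)M$ is $\Omega(\sqrt{NZHM})$ for every $K$, provided that assortments hold at most $N/8$ sellers and $M\ge NZH$. RSS state a worst-case lower bound of $\Omega(\log^2(NT))$.

Third, two extensions apply to all instances. One attains regret $\rho(\theta)M+\widetilde O(\sqrt{(1+\rho(\theta))NZHM}+NZH)$ (Theorem 3). The other runs in polynomial time and has $O(\log T)$ regret for the period-by-period comparison that the RSS analysis works with (Theorem 4).

The algorithms of Theorems 1 and 3 enumerate an exponentially large set of parameters, so those two guarantees are statistical rather than computational. All our algorithms take $T$ as an input.

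### 1.2. Related Literature

Two-sided assortment problems with known preferences are studied by Ashlagi et al. (2022), Aouad and Saban (2023), and El Housni and Hennebelle (2026). Aouad and Saban show that a greedy policy is $1/2$-competitive against a clairvoyant, and that no online policy does better in general. Their work already shows that foresight has value, and we use their guarantee in §7.2. To our knowledge, RSS is the only earlier work on the TWL problem.

For one-way learning with known revenues, the minimax regret is $\widetilde\Theta(\sqrt{NT})$ (Agrawal et al. 2019, Chen and Wang 2018), and logarithmic gap-dependent bounds are known (Agrawal et al. 2019, Yang 2021). In those models the reward in one period does not depend on the proposals made in another. We borrow the estimation of logit weights through pairwise comparisons from Saha and Gopalan (2019) and Saha and Gaillard (2024). We add a thinning step for sellers, whose choice sets contain repeated types. Our lower bounds build on Lai and Robbins (1985) and Chen and Wang (2018).

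Variance-dependent comparisons of means appear in K. Wang et al. (2024) and Z. Wang et al. (2024). The latter use them for optimistic learning in a fixed Markov decision process. Optimism does not transfer directly to our setting, because the best plan under an optimistic parameter may depend on arrivals not yet seen. Chain rules for the Hellinger distance appear in Jayram (2009) and Foster et al. (2021), and we prove a stopped version. Sessa et al. (2019) combine confidence bounds with multiplicative weights on optimistic payoffs. Our main algorithm instead uses information as the payoff. Section 7.1 uses the multiple-rate Prod update of Gaillard et al. (2014), and it favors models that promise high rewards, as in Zhang (2022).

### 1.3. Organization

Section 2 gives the model and §3 the algorithm. Sections 4 and 5 state the upper and lower bounds and outline their proofs. Section 6 compares them with the RSS theorem, §7 contains the extensions, and §8 concludes. Complete proofs are in the Electronic Companion.

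## 2. Problem Formulation

There are $N$ sellers and a set $\mathcal C$ of $Z$ customer types. In each period the platform sees the arriving type $z$ and shows a set $S$ of at most $B$ sellers. The customer proposes to $i\in S$ with probability
$$p_{z,i}(S)=\frac{v_{z,i}}{1+\sum_{l\in S}v_{z,l}},$$
and otherwise leaves.

The *proposal matrix* $x=(x_{i,z})$ counts the proposals of the current epoch. Put $W_i(x)=\sum_z x_{i,z}u_{i,z}$. At the end of the epoch, independently across sellers, seller $i$ accepts a customer of type $z$ with probability $x_{i,z}u_{i,z}/(1+W_i(x))$, and otherwise stays unmatched. The matrix is then reset to zero.

With $f(w)=w/(1+w)$, the expected number of matches is $\Phi(x)=\sum_i f(W_i(x))\le H$. One more proposal raises it by
$$r_i(x,z)=\Phi(x+\mathbf e_{i,z})-\Phi(x)=\frac{u_{i,z}}{(1+W_i(x))(1+W_i(x)+u_{i,z})}.\tag{1}$$

A match in epoch $m$ pays $\gamma_m$, and we scale rewards so that $\gamma_m\in(0,1]$. Write $\Gamma=\sum_m\gamma_m$. The rewards and the arrivals are arbitrary sequences fixed in advance. We keep the one assumption of RSS.

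**Assumption 1.** The unknown instance $\theta=(\mathbf U,\mathbf V)$ lies in $\Theta=[0,1]^{2NZ}$.

Throughout, $C$ denotes a universal constant that may change from line to line. The notation $\widetilde O$ hides powers of $\log(2NZT)$.

### 2.1. The Clairvoyant Policy

A *pattern* $c\in\mathcal C^K$ lists the types that arrive in one epoch. A *rule* $\sigma$ chooses each assortment of an epoch from the current type and the earlier types and customer choices of that epoch. There are finitely many rules. Let $V_\theta(\sigma,c)$ be the expected number of matches under $\sigma$, and define
$$V^*_\theta(c)=\max_\sigma V_\theta(\sigma,c),\qquad \Delta_\theta(\sigma,c)=V^*_\theta(c)-V_\theta(\sigma,c).$$
The maximizing rule may depend on $c$, so $V_\theta^*(c)$ is the clairvoyant value of RSS. It equals $J_0(0)$, where $J_K=\Phi$ and
$$J_{t-1}(x)=J_t(x)+\max_{|S|\le B}\sum_{i\in S}p_{c_t,i}(S)\big[J_t(x+\mathbf e_{i,c_t})-J_t(x)\big].\tag{2}$$

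### 2.2. Regret and the Value of Foresight

An admissible policy may use past observations, the current type and a private random seed. If $c^m$ is the pattern of epoch $m$ and $X_m$ is the number of matches in it, the regret is
$$Reg(T)=\sum_{m=1}^M\gamma_m\big(V^*_\theta(c^m)-\mathbb E X_m\big).$$

The *value of foresight* is
$$\rho(\theta)=\min_{\pi}\max_{c\in\mathcal C^K}\mathbb E_{\sigma\sim\pi}\,\Delta_\theta(\sigma,c),\tag{3}$$
where $\pi$ ranges over distributions on rules. The instance is *learnable* if $\rho(\theta)=0$. Equivalently, some rule $\sigma_\theta$ is optimal for every pattern. All instances with $K=1$ or $Z=1$ are learnable, and §5 gives learnable instances with many types and long epochs.

The *gap* $\Delta_{\min}$ is the smallest positive value of $\Delta_\theta(\sigma,c)$, capped at $1$. For $K=1$ it is the usual gap between the best and the second-best assortment value. It can be very small when $K$ is large, which is one reason to also prove gap-free bounds.

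## 3. The TWL-MW Algorithm

The algorithm keeps multiplicative weights on a finite set of learnable instances, called *candidates*. In each epoch it follows the optimal rule of a random candidate. It then raises the weight of each candidate according to how informative that candidate's rule would have been on the pattern that arrived.

To form the candidate set $\mathcal N_0$, divide $\Theta$ into cubes of side $1/(2NT^2)$. Pick one learnable instance from each cube that contains one. Start with weights $\lambda_1(\vartheta)=1$ for $\vartheta\in\mathcal N_0$, and with the confidence set $\Theta_1=\Theta$. Epoch $m$ has three steps.

**Step I: Offer assortments.** Draw $\vartheta_m$ with probability proportional to $\lambda_m$, and follow $\sigma_m=\sigma_{\vartheta_m}$ throughout the epoch. If all weights are zero, use any fixed rule.

**Step II: Update the estimates for both sides.** The algorithm records wins and losses against the outside option. Each record belongs to an *index* $j$, which has *odds* $w_j(\theta)$.

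- A customer index $j=(z,i)$ has odds $v_{z,i}$. When a type-$z$ customer is shown $i$, record a win if she proposes to $i$, and a loss if she proposes to nobody.
- A seller index $j=(i,z,k)$, with $0\le k\le\lfloor\log_2K\rfloor$, has odds $2^ku_{i,z}$. It is used when the epoch ends with $2^k\le x_{i,z}<2^{k+1}$. Record a loss if $i$ stays unmatched. If $i$ accepts type $z$, record a win with probability $2^k/x_{i,z}$.

Nothing is recorded in the other cases. There are $d=NZ(2+\lfloor\log_2K\rfloor)$ indices. Let $W$ be the total weight available to the chooser, namely $\sum_{l\in S}v_{z,l}$ or $W_i(x)$. For an index in use,
$$\mathbb P(\text{win})=\frac{w_j}{1+W},\qquad \mathbb P(\text{loss})=\frac1{1+W}.\tag{4}$$
A record is therefore a win with probability $f(w_j)$, whatever else was on offer.

Let $n_j(m)$ be the number of records of $j$ before epoch $m$, and let $\hat q_j(m)$ be the fraction of wins among them. Put $\hat\alpha_j(m)=\arcsin\sqrt{\hat q_j(m)}$ and $\alpha_j(\vartheta)=\arctan\sqrt{w_j(\vartheta)}$. With $L=\log(2dT^2)$, the confidence set is
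$$\Theta_m=\big\{\vartheta\in\Theta:\ n_j(l)\,(\alpha_j(\vartheta)-\hat\alpha_j(l))^2\le4L\ \text{ for all }j\text{ and all }l\le m\big\}.\tag{5}$$
An index without records imposes no constraint.

**Step III: Update the weights.** Let $P_\vartheta^{\sigma,c}$ be the joint law, in one epoch, of the $K$ customer choices and the $N$ indicators of whether each seller matches. Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The *information* of a rule on a pattern is
$$D_m(\sigma,c)=\tfrac12\max_{\vartheta,\vartheta'\in\Theta_m}h^2\big(P^{\sigma,c}_{\vartheta},P^{\sigma,c}_{\vartheta'}\big)\in[0,1],$$
taken to be zero if $\Theta_m$ is empty. Once $c^m$ is known, this quantity can be computed for every rule, including those not played. Let $\psi(y)=y/\log^2(e/y)$, with $\psi(0)=0$, and set
$$\lambda_{m+1}(\vartheta)=\lambda_m(\vartheta)\,\big(1+\psi(D_m(\sigma_\vartheta,c^m))\big)\,\mathbb I[\vartheta\in\Theta_{m+1}].\tag{6}$$

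## 4. Upper Bound on the Regret of the TWL-MW Algorithm

Define $\Lambda=NZ\log^2(2NK)\log(2NZT)$.

**Theorem 1 (Upper bound on regret).** *For every learnable instance and every arrival sequence, TWL-MW satisfies both*

$$\text{(a)}\quad Reg(T)\le C\,\frac{H\Lambda}{\Delta_{\min}}\log^2\frac{2H}{\Delta_{\min}},$$

$$\text{(b)}\quad Reg(T)\le C\Big(\sqrt{HM\Lambda}\,\log(2T)+H\Lambda\log^2(2T)\Big).$$

In (a), the horizon enters only through the single factor $\log(2NZT)$ in $\Lambda$. The algorithm does not need to know $\Delta_{\min}$. Bound (b) does not depend on $B$ or on any lower bound for the logit weights.

### 4.1. Proof Outline for Theorem 1

Let $\mathcal G_m$ be the event that $n_j(l)(\alpha_j(\theta)-\hat\alpha_j(l))^2\le L$ for all $j$ and all $l\le m$. It is determined before epoch $m$. Write $\mathcal G=\mathcal G_{M+1}$. The three lemmas below hold for any policy that picks a rule $\sigma_m$ at the start of each epoch and keeps the records of Step II.

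**Lemma 1.** *We have $\mathbb P(\mathcal G)\ge1-1/T$. On $\mathcal G_m$, the set $\Theta_m$ contains every $\vartheta\in\Theta$ with $\|\vartheta-\theta\|_\infty\le1/(2NT^2)$.*

Under an optimal rule, the number of matches has variance $O(H)$ rather than $O(H^2)$. This yields the following comparison.

**Lemma 2.** *For $\vartheta,\vartheta'\in\Theta_m$, every rule $\sigma$ and every pattern $c$,*
$$|V_{\vartheta'}(\sigma,c)-V_{\vartheta}(\sigma,c)|\le6\sqrt{H(1+\Delta_{\vartheta}(\sigma,c))\,D_m(\sigma,c)}+2HD_m(\sigma,c).$$

The total information of the rules actually played is nearly linear in the number of parameters. Write $D_m=D_m(\sigma_m,c^m)$.

**Lemma 3.** *For every $\delta\in(0,1]$,*
$$\mathbb E\sum_{m}\mathbb I[\mathcal G_m]\,D_m\,\mathbb I[D_m\ge\delta]\le C\,dL\log(2NK/\delta).$$

Let $\theta^\circ$ be the candidate in the cube of $\theta$. By Lemma 2, an epoch is costly only if the rule played or the rule of $\theta^\circ$ is informative. Lemma 3 controls the first case, and update (6) transfers that control to the second. The function $\psi$ discounts small amounts of information just enough to avoid a second factor of $\log T$. The details are in §EC.2.

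## 5. Lower Bounds on the Regret of Any Admissible Policy

**Theorem 2 (Lower bounds on regret).**

*(a) For every instance $\theta$ and every admissible policy, even one that knows $\theta$, some arrival sequence gives $Reg(T)\ge\rho(\theta)\Gamma$.*

*In (b) and (c), let $\gamma_m\equiv1$.*

*(b) Let $K=B=1$, $N\ge2$ and $\Delta\in(0,1/16]$, and let the types arrive in rotation. There is an instance with $\Delta_{\min}=\Delta$ such that the following holds. Any family of policies, one for each horizon, whose regret is $o(T^a)$ on every instance for every $a>0$ satisfies, on this instance,*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge\frac{(N-1)Z}{88\,\Delta}.$$

*(c) Let $1\le B\le N/8$ and $M\ge NZH$. For every admissible policy, there are an arrival sequence and an instance with $\rho(\theta)\le1$ such that*
$$Reg(T)\ge\rho(\theta)M+c_0\sqrt{NZHM},$$
*where $c_0>0$ is universal. The instance is learnable if $K\le N/8$ or $Z=1$.*

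With unit rewards, Theorems 1(a) and 2(a) give a dichotomy: on each instance, either TWL-MW has regret $O(\log T)$, or every policy can be forced to have linear regret. Under its hypotheses, part (c) matches Theorem 1(b) up to logarithms when $K\le N/8$ or $Z=1$. It matches Theorem 3 below for all $K$ and $Z$.

### 5.1. Proof Outline for Theorem 2

Part (a) applies the minimax theorem to (3). Part (b) is a standard change of measure.

For (c), we hide for each type a set of slightly more attractive sellers. The set is large enough that the platform seldom runs out of attractive sellers who hold no proposal. Expanding the reward around the dynamic program of a symmetric instance shows that a policy gains only by exposing hidden sellers. A second-moment bound on that exposure keeps the change of measure sharp when the hidden set is much larger than $B$. The details are in §EC.3.

## 6. Comparison with TWL-UCB

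Two examples with $\gamma_m\equiv1$ show why both the restriction to learnable instances and a new algorithm are needed.

### 6.1. An Instance on Which Every Policy Has Linear Regret

Take $N=K=2$, $B=1$, $u_{i,z}\equiv1$ and $\mathcal C=\{0,1,2\}$. Type $0$ has weight $1$ for both sellers. Type $i\in\{1,2\}$ has weight $1$ for seller $i$ and weight $0$ for the other.

On the pattern $(0,i)$, the clairvoyant shows seller $3-i$ and then seller $i$, and earns $1/2$. A rule that first shows seller $i$ earns at most $\frac14+\frac12(\frac12\cdot\frac12+\frac12\cdot\frac16)=\frac5{12}$. A rule that first shows nobody earns at most $1/4$. Every rule thus loses at least $1/12$ on one of the two patterns, so $\rho\ge1/24$.

By Theorem 2(a), every policy has regret at least $T/48$ on some arrival sequence. Since $\rho$ is continuous (Lemma EC.1), linear regret persists on nearby instances with positive weights.

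### 6.2. A Learnable Instance on Which TWL-UCB Has Linear Regret

Take $K=B=Z=1$ and $N=2$, with $(v_1,u_1)=(\frac12,\frac12)$ and $(v_2,u_2)=(1,0.29)$. The true rewards $f(v_i)f(u_i)$ are $1/9$ and $0.29/2.58$, so seller 2 is better by more than $0.001$.

TWL-UCB shows the seller with the larger score $f(v_i^{\rm UCB})f(u_i^{\rm UCB})$. Each of its estimates is an empirical frequency plus a nonnegative bonus. The bonus vanishes when the sample count grows linearly. If the count stops growing, the estimate diverges or keeps its initial value $1$.

The frequencies converge to $f(v_i)$ and $f(u_i)$, not to $v_i$ and $u_i$. Almost surely, then, the score of seller 1 has lower limit at least $f(f(\frac12))^2=0.0625$. Along the times $t$ at which seller 2 has been shown at least $t/2$ times, its score tends to $f(f(1))f(f(0.29))<0.0612$. Hence seller 1 is shown at least $t/2-O(1)$ times. Fatou's lemma gives $\liminf Reg(T)/T\ge0.0005$.

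The failing step in the RSS proof is the claim that, with high probability, each seller is shown to each type only $O(\log(Nt))$ times by period $t$. These counts add up to at least $t$.

## 7. Extensions

### 7.1. Instances Where Foresight Has Value

Let $\mathcal N$ contain one point of every cube in §3. For $\vartheta\in\mathcal N$, let $\pi_\vartheta$ attain the minimum in (3). Give initial weight $1$ to each pair $(\vartheta,\eta)$ with $\vartheta\in\mathcal N$ and $\eta\in\{2^{-k}:1\le k\le1+\lceil\log_2T\rceil\}$.

In Step I, draw $(\vartheta_m,\eta_m)$ with probability proportional to $\eta\,\lambda_m(\vartheta,\eta)$, and then draw $\sigma_m\sim\pi_{\vartheta_m}$. Step II is unchanged. In Step III, compute the reward that each candidate promised on the realized pattern,
$$a_m(\vartheta)=\gamma_m\,\mathbb E_{\sigma\sim\pi_\vartheta}V_\vartheta(\sigma,c^m).$$
Let $\bar a_m$ be its mean under the sampling distribution of Step I, and set
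$$\lambda_{m+1}(\vartheta,\eta)=\lambda_m(\vartheta,\eta)\Big(1+\eta\,\frac{a_m(\vartheta)-\bar a_m}{H}\Big)\mathbb I[\vartheta\in\Theta_{m+1}].$$

**Theorem 3.** *Let $\Lambda'=\Lambda\log(2T)$. For every instance and every arrival sequence, this policy satisfies*
$$Reg(T)\le\rho(\theta)\Gamma+C\Big(\sqrt{(1+\rho(\theta))HM\Lambda'}+H\Lambda'\Big).$$

By Theorem 2(a), the linear term cannot be reduced on any instance, even by a platform that knows $\theta$. The proof is in §EC.4.

### 7.2. A Polynomial-Time Policy

The RSS analysis compares assortments one period at a time, through the marginal gain $\Delta\mathcal M(S,x,z)=\sum_{i\in S}p_{z,i}(S)r_i(x,z)$. Define the *stepwise regret*
$$SReg(T)=\sum_m\gamma_m\sum_{t\text{ in epoch }m}\mathbb E\Big[\max_{|S|\le B}\Delta\mathcal M(S,x_{t-1},c_t)-\Delta\mathcal M(S_t,x_{t-1},c_t)\Big],$$
where $x_{t-1}$ is the policy's own proposal matrix before period $t$. This dominates the period-by-period regret expression of RSS when both of its terms are evaluated at that matrix. For $K=1$ it equals $Reg(T)$.

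The set $\Theta_m$ is a box. Let $\theta^-$ and $\theta^+$ be its lower and upper corners. Let $r_i^+$ be (1) with $\theta^+$ in the numerator and $\theta^-$ in the denominator. The *optimistic greedy policy* shows, in each period, a set that maximizes
$$\frac{\sum_{i\in S}v^+_{z,i}\,r_i^+(x,z)}{1+\sum_{i\in S}v^+_{z,i}}\quad\text{over }|S|\le B.$$
It shows nobody if the box is empty. This maximization takes polynomial time (Rusmevichientong et al. 2010).

**Theorem 4.** *For every instance there is a constant $\alpha$, independent of $T$ and of the arrivals, such that the optimistic greedy policy has $SReg(T)\le\alpha\log(2T)$. Its expected reward is at least $\frac12\sum_m\gamma_mV^*_\theta(c^m)-\frac\alpha2\log(2T)$.*

The proof is in §EC.5.

## 8. Conclusions

Regret in the TWL problem has two parts. Ignorance of future arrivals costs $\rho(\theta)$ per epoch in the worst case, and no amount of data reduces this cost. When it is zero, ignorance of both sides' preferences costs $O(\log T)$ on each instance and $\widetilde O(\sqrt{NZHM}+NZH)$ in the worst case. We leave open whether the additive term $NZH$ is necessary, and what the minimax rate is when $B>N/8$.

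## References

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5).

Aouad A, Saban D (2023) Online assortment optimization for two-sided matching platforms. *Management Science* 69(4).

Ashlagi I, Krishnaswamy AK, Makhijani R, Saban D, Shiragur K (2022) Assortment planning for two-sided sequential matching markets. *Operations Research* 70(5).

Chen X, Wang Y (2018) A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* 46(5).

El Housni O, Hennebelle U (2026) A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.

Gaillard P, Stoltz G, van Erven T (2014) A second-order bound with excess losses. *COLT*.

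Jayram TS (2009) Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1).

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Roy R, Sunar N, Swaminathan JM (2026) Data-driven dynamic assortment in online platforms: Learning about two sides. arXiv:2606.11118.

Rusmevichientong P, Shen ZJM, Shmoys DB (2010) Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58(6).

Saha A, Gaillard P (2024) Stop relying on no-choice and do not repeat the moves: Optimal, efficient and practical algorithms for assortment optimization. arXiv:2402.18917.

Saha A, Gopalan A (2019) Combinatorial bandits with relative feedback. arXiv:1903.00543.

Sessa PG, Bogunovic I, Kamgarpour M, Krause A (2019) No-regret learning in unknown games with correlated payoffs. arXiv:1909.08540.

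Wang K, Oertell O, Agarwal A, Kallus N, Sun W (2024) More benefits of being distributional: Second-order bounds for reinforcement learning. *ICML*.

Wang Z, Zhou D, Lui JCS, Sun W (2024) Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

Yang J (2021) Fully gap-dependent bounds for multinomial logit bandit. arXiv:2011.09998.

Zhang T (2022) Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science* 4(2).

---

# Electronic Companion

## EC.1. Supplementary Lemmas

**Lemma EC.1.** *For all $\sigma$ and $c$, $|V_\theta(\sigma,c)-V_\vartheta(\sigma,c)|\le2NK^2\|\theta-\vartheta\|_\infty$. In particular, within a cube of §3, $V$ and $V^*$ vary by at most $1/M$, and $\rho$ varies by at most $2/M$.*

*Proof.* Let $\delta=\|\theta-\vartheta\|_\infty$. On any assortment, the two customer choice laws are within $N\delta$ in total variation. The laws of the final proposal matrix are therefore within $KN\delta$. Also $0\le\Phi\le K$ and $|\Phi_\theta-\Phi_\vartheta|\le K\delta$. The values thus differ by at most $K^2N\delta+K\delta$. ∎

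**Lemma EC.2.** *Let $y_t\ge0$ be $\mathcal F_{t-1}$-measurable, and suppose that $\mathbb E[\sum_{s\ge t}y_s\mid\mathcal F_{t-1}]\le b$ for all $t$. Then $\mathbb E(\sum_ty_t)^2\le2b\,\mathbb E\sum_ty_t$.*

*Proof.* Use $(\sum_ty_t)^2\le2\sum_ty_t\sum_{s\ge t}y_s$ and condition the $t$-th term on $\mathcal F_{t-1}$. ∎

**Lemma EC.3.** *Fix $\theta$ and $c$. The solution of (2) satisfies*
$$0\le J_t(x+\mathbf e_{i,z})-J_t(x)\le r_i(x,z)\le1.\tag{7}$$
*Under any rule $\sigma$, the number of matches $X$ satisfies*
$$\mathbb E(X-V^*_\theta(c))^2\le4H(1+\Delta_\theta(\sigma,c)).$$

*Proof.* Customer choice probabilities do not depend on $x$. Hence $J_t(x)$ is the maximum of $\mathbb E\Phi(x+y)$ over continuation strategies, where $y$ is the matrix of future proposals and its law does not depend on $x$. Since $f$ is increasing and concave, $0\le r_i(x+y,z)\le r_i(x,z)$. Taking expectations and maxima gives (7).

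Let $\mathcal F_t$ be the history after $t$ customers, and let $x_t$ be the proposal matrix at that time. For $t\le K$ put
$$g_t=J_{t-1}(x_{t-1})-\mathbb E[J_t(x_t)\mid\mathcal F_{t-1}]\ge0,\qquad \xi_t=J_t(x_t)-\mathbb E[J_t(x_t)\mid\mathcal F_{t-1}].$$
With $\xi_{K+1}=X-\Phi(x_K)$, we have $X-V^*_\theta(c)=\sum_t\xi_t-\sum_tg_t$.

The $\xi_t$ are martingale differences. By (7), for $t\le K$,
$$\mathbb E\xi_t^2\le\mathbb E\big(J_t(x_t)-J_t(x_{t-1})\big)^2\le\mathbb E\big[\Phi(x_t)-\Phi(x_{t-1})\big].$$
Sellers decide independently, so $\mathbb E\xi_{K+1}^2\le\mathbb E\Phi(x_K)$. Therefore $\mathbb E(\sum_t\xi_t)^2\le2H$.

Next, $\mathbb E\sum_tg_t=\Delta_\theta(\sigma,c)$, and
$$\mathbb E\Big[\sum_{s\ge t}g_s\,\Big|\,\mathcal F_{t-1}\Big]=J_{t-1}(x_{t-1})-\mathbb E[X\mid\mathcal F_{t-1}]\le H.$$
Lemma EC.2 gives $\mathbb E(\sum_tg_t)^2\le2H\Delta_\theta(\sigma,c)$. Now apply $(a-b)^2\le2a^2+2b^2$. ∎

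**Lemma EC.4 (Stopped chain rule).** *Let $P$ and $Q$ be laws of a finite-valued sequence $\omega_1,\dots,\omega_n$, with one-step conditional laws $p_t$ and $q_t$. For every stopping time $\tau\in\{1,\dots,n,\infty\}$,*
$$h^2(P,Q)\le8\,\mathbb E_P\sum_{t\le\tau\wedge n}h^2(p_t,q_t)+4P(\tau<\infty).$$

*Proof.* Let $\chi(p,q)=\sum(p-q)^2/(p+q)$, so that $h^2\le\chi\le2h^2$. Define
$$b_t=\frac{Q(\omega_{1:t})}{P(\omega_{1:t})+Q(\omega_{1:t})}.$$
Then $b_0=1/2$, $b_t\in[0,1)$ holds $P$-almost surely, and $\chi(P,Q)=4(b_0-\mathbb E_Pb_n)$.

Fix a history with $b=b_{t-1}\in(0,1)$, and let $\mu=(1-b)p_t+bq_t$. Then $b_t=b\,q_t(\omega_t)/\mu(\omega_t)$, and
$$p_tq_t=\mu^2+(1-2b)\mu(q_t-p_t)-b(1-b)(q_t-p_t)^2.$$
Dividing by $\mu$ and summing over outcomes gives
$$b-\mathbb E_P[b_t\mid\omega_{1:t-1}]=b^2(1-b)\sum\frac{(q_t-p_t)^2}{\mu}\le\chi(p_t,q_t),$$
because $\mu\ge b(1-b)(p_t+q_t)$. If $b=0$, the left side is zero.

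Sum this inequality over $t\le\tau\wedge n$, and use $b_{\tau\wedge n}-b_n\le\mathbb I[\tau<\infty]$. ∎

## EC.2. Proofs for the Upper Bound

### EC.2.1. Proof of Lemma 1

By (4), the successive records of index $j$ form an initial segment of an i.i.d. Bernoulli sequence with mean $q=f(w_j)=\sin^2\alpha_j(\theta)$. There are at most $T$ of them. Let $\hat q=\sin^2\hat\alpha$ be the mean of the first $n$ terms. The Chernoff bound gives $\mathbb P(n\,\mathrm{kl}(\hat q,q)>L)\le2e^{-L}$. By Jensen's inequality,
$$\mathrm{kl}(\hat q,q)\ge-2\log\Big(\sqrt{\hat qq}+\sqrt{(1-\hat q)(1-q)}\Big)=-2\log\cos(\hat\alpha-\alpha_j)\ge(\hat\alpha-\alpha_j)^2.$$
A union bound over $j$ and $n$ yields $\mathbb P(\mathcal G^c)\le2dTe^{-L}=1/T$.

If $\|\vartheta-\theta\|_\infty\le1/(2NT^2)$, then for every $n\le T$,
$$|\alpha_j(\vartheta)-\alpha_j(\theta)|\le\sqrt{|w_j(\vartheta)-w_j(\theta)|}\le\sqrt{1/T}\le\sqrt{L/n}.$$
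The triangle inequality now gives the constraints in (5). ∎

### EC.2.2. Proof of Lemma 2

Let $P=P^{\sigma,c}_\vartheta$, $Q=P^{\sigma,c}_{\vartheta'}$ and $Y=X-V^*_\vartheta(c)$, so that $|Y|\le H$. We have $Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)$. The Cauchy–Schwarz inequality then gives
$$|\mathbb E_QY-\mathbb E_PY|\le Hh^2(P,Q)+2\sqrt{\mathbb E_PY^2}\;h(P,Q).$$
Apply Lemma EC.3 at $\vartheta$, together with $h^2(P,Q)\le2D_m(\sigma,c)$ and $4\sqrt2\le6$. ∎

### EC.2.3. Proof of Lemma 3

Condition on the history before epoch $m$ and on $\sigma_m$, and suppose that $\mathcal G_m$ holds. Take $\vartheta\in\Theta_m$, and mark its quantities with a prime. Put $\varepsilon_j=\min\{1,16L/n_j(m)\}$. Both $\theta$ and $\vartheta$ satisfy (5), so
$$\frac{(\sqrt{w_j}-\sqrt{w_j'})^2}{(1+w_j)(1+w_j')}=\sin^2(\alpha_j-\alpha_j')\le\varepsilon_j.\tag{8}$$

*Step 1: one decision.* View the epoch as $K$ customer choices followed by $N$ match indicators. We claim that the conditional laws $p,q$ of each decision under $\theta,\vartheta$ satisfy
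$$h^2(p,q)\le4\sum_j\mathbb P_\theta(\text{this decision gives a record of }j)\,\varepsilon_j.\tag{9}$$
Let $\varphi$ be the angle between the unit vectors $\sqrt p$ and $\sqrt q$. Then $h^2(p,q)=2(1-\cos\varphi)\le2\sin^2\varphi$.

For a customer, $\varphi$ is the angle between $a=(1,(\sqrt{v_{z,i}})_{i\in S})$ and $a'$. Using (8) and $1+w_j'\le2$,
$$\sin^2\varphi\le\frac{\|a-a'\|^2}{\|a\|^2}=\sum_j\frac{(\sqrt{w_j}-\sqrt{w'_j})^2}{1+W}\le2\sum_j\frac{1+w_j}{1+W}\,\varepsilon_j.$$
Here and below, the sums run over the indices in use.

For seller $i$, the reverse triangle inequality and $x_{i,z}<2^{k+1}$ give
$$(\sqrt W-\sqrt{W'})^2\le\sum_zx_{i,z}\big(\sqrt{u_{i,z}}-\sqrt{u'_{i,z}}\big)^2\le2\sum_j\big(\sqrt{w_j}-\sqrt{w'_j}\big)^2.$$
Since $W'\ge w'_j$ for each index in use,
$$\sin^2\varphi=\frac{(\sqrt W-\sqrt{W'})^2}{(1+W)(1+W')}\le2\sum_j\frac{1+w_j}{1+W}\,\varepsilon_j.$$
In both cases, (9) follows from (4).

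*Step 2: one epoch.* Let $R_j$ be the number of records of $j$ in the epoch, and let $Y_m=\sum_j\min\{1,R_j\varepsilon_j\}$. Let $\tau$ be the first customer decision after which some customer index $j$ has at least $1/\varepsilon_j$ records in the epoch. Set $\tau=\infty$ if there is none.

If $\tau<\infty$, then $Y_m\ge1$. Moreover, the number of records of any index $j$ up to $\tau$, multiplied by $\varepsilon_j$, is at most $\min\{2,R_j\varepsilon_j\}$. For seller indices this holds because $R_j\le1$. Lemma EC.4 and (9) give
$$h^2\big(P_\theta^{\sigma_m,c^m},P_\vartheta^{\sigma_m,c^m}\big)\le(8\cdot4\cdot2+4)\,\mathbb EY_m=68\,\mathbb EY_m.$$
By the triangle inequality for $h$, we obtain $D_m\le136\,\mathbb EY_m$. These expectations are conditional, as above.

*Step 3: summation.* Call $j$ *saturated* in epoch $m$ if $n_j(m)>\bar n$, where $\bar n=16L\cdot544NK/\delta$. An epoch produces at most $2NK$ records, so saturated indices contribute at most $\delta/272$ to $Y_m$. Let $Y'_m$ be the contribution of the other indices. Then $D_m\le\delta/2+136\,\mathbb EY_m'$, and so
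$$D_m\,\mathbb I[D_m\ge\delta]\le272\,\mathbb EY_m'.$$

Since $\varepsilon_j\le32L/(n_j(m)+16L)$ and $\min\{1,y\}\le2\log(1+y)$,
$$\min\{1,R_j\varepsilon_j\}\le64L\log\frac{n_j(m+1)+16L}{n_j(m)+16L}.$$
Sum this over the epochs in which $j$ is unsaturated, except the last one, which contributes at most $1$. The sum telescopes. On every sample path,
$$\sum_mY_m'\le d\big(1+64L\log(1+544NK/\delta)\big).$$
Taking expectations proves the lemma. ∎

### EC.2.4. Proof of Theorem 1

Since $\theta$ is learnable, its cube contains a candidate $\theta^\circ$. Write $\sigma^\circ=\sigma_{\theta^\circ}$, $D_m^\circ=D_m(\sigma^\circ,c^m)$ and $\bar D_m=\max\{D_m,D_m^\circ\}$. Let $\Delta_m=\Delta_\theta(\sigma_m,c^m)$. By Lemma 1 and $HM\le T$,
$$Reg(T)\le1+\mathbb E\Big[\mathbb I[\mathcal G]\sum_m\Delta_m\Big].$$

*Step 1: total information.* The function $\psi$ increases from $0$ to $1$ on $[0,1]$, and
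$$\psi(y)=\int_0^\infty2(1+s)^{-3}\,y\,\mathbb I[y\ge e^{-s}]\,ds.$$
Integrating Lemma 3 with $\delta=e^{-s}$ gives
$$\mathbb E\sum_m\mathbb I[\mathcal G_m]\,\psi(D_m)\le CdL\big(\log(2NK)+1\big)\le C\Lambda.$$

Let $\bar\psi_m$ be the conditional mean of $\psi(D_m)$ given the history before epoch $m$. By (6), the total weight grows in epoch $m$ by a factor of at most $1+\bar\psi_m$. On $\mathcal G$, the candidate $\theta^\circ$ is never removed, so
$$\prod_m(1+\psi(D^\circ_m))\le|\mathcal N_0|\prod_m(1+\bar\psi_m).$$
Also $\log|\mathcal N_0|\le2NZ\log(2NT^2)\le dL$. Taking logarithms gives $(\log2)\sum_m\psi(D_m^\circ)\le dL+\sum_m\bar\psi_m$ on $\mathcal G$. Therefore
$$\mathbb E\Big[\mathbb I[\mathcal G]\sum_m\psi(\bar D_m)\Big]\le C\Lambda.\tag{10}$$

*Step 2: regret in one epoch.* On $\mathcal G$, the instances $\theta$, $\theta^\circ$ and $\vartheta_m$ all lie in $\Theta_m$. Let $\omega=6\sqrt{H\bar D_m}+2H\bar D_m$, and omit $c^m$ from the notation. Then
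$$V^*_\theta-\tfrac1M\le V_{\theta^\circ}(\sigma^\circ)\le V_{\vartheta_m}(\sigma^\circ)+\omega\le V_{\vartheta_m}(\sigma_m)+\omega\le V_\theta(\sigma_m)+2\omega.$$
The first inequality is Lemma EC.1. The third holds because $\sigma_m$ is optimal for $\vartheta_m$ on every pattern. The second and fourth are Lemma 2, based at $\theta^\circ$ and at $\vartheta_m$, where the respective rule has zero loss. Hence
$$\Delta_m\le\tfrac1M+12\sqrt{H\bar D_m}+4H\bar D_m.\tag{11}$$

*Step 3: part (a).* Epochs with $\Delta_m\le2/M$ contribute at most $2$ in total. In any other epoch, $\Delta_{\min}\le\Delta_m\le24\sqrt{H\bar D_m}+8H\bar D_m$.

If $H\bar D_m\ge1$, this gives $\Delta_m\le32H\bar D_m$. Otherwise it gives $\Delta_m^2\le1024H\bar D_m$. In both cases $\bar D_m\ge\Delta_{\min}^2/(1024H)$, and
$$\Delta_m\le\frac{1024H\bar D_m}{\Delta_{\min}}\le C\,\frac H{\Delta_{\min}}\log^2\Big(\frac{2H}{\Delta_{\min}}\Big)\,\psi(\bar D_m).$$
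Sum over $m$ and apply (10).

*Step 4: part (b).* We have $y\le1/T+\log^2(eT)\,\psi(y)$ on $[0,1]$. Thus (10) gives $\mathbb E[\mathbb I[\mathcal G]\sum_m\bar D_m]\le C\Lambda\log^2(2T)$. Sum (11) over $m$ and apply the Cauchy–Schwarz inequality. ∎

## EC.3. Proofs for the Lower Bounds

Given its seed and the history before an epoch, an admissible policy acts as a rule during that epoch. We use this fact throughout. We also use the chain rule for the KL divergence, the inequality $h^2\le\mathrm{KL}$, and the Bretagnolle–Huber inequality $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári 2020, Chapters 14–15).

### EC.3.1. Proof of Theorem 2(a)

Apply the minimax theorem to the finite game (3). It gives a distribution $\mu$ on patterns such that $\mathbb E_{c\sim\mu}\Delta_\theta(\sigma,c)\ge\rho(\theta)$ for every rule $\sigma$. Draw the $M$ patterns independently from $\mu$. The average regret is then at least $\rho(\theta)\Gamma$, so some sequence attains this bound. ∎

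### EC.3.2. Proof of Theorem 2(b)

Let $u_{i,z}\equiv1$. For each type set $f(v_{z,1})=\frac14+2\Delta$, and set $f(v_{z,i})=\frac14$ for $i\ge2$. Then $\Delta_{\min}=\Delta$.

Fix $z$ and $i\ge2$. Let $\vartheta$ differ from $\theta$ only in that $f(v_{z,i})=\frac14+4\Delta$. Let $n_{z,i}$ count the displays of $i$ to type $z$. The divergence between the laws of the history under $\theta$ and $\vartheta$ is
$$\mathrm{kl}\big(\tfrac14,\tfrac14+4\Delta\big)\,\mathbb E_\theta n_{z,i}\le\frac{(4\Delta)^2}{3/16}\,\mathbb E_\theta n_{z,i}\le88\Delta^2\,\mathbb E_\theta n_{z,i}.$$
Let $E$ be the event that seller 1 is shown to at least half of the type-$z$ customers. Then
$$Reg_\theta(T)+Reg_\vartheta(T)\ge\frac{\Delta\lfloor T/Z\rfloor}2\big(\mathbb P_\theta(E^c)+\mathbb P_\vartheta(E)\big)\ge\frac{\Delta\lfloor T/Z\rfloor}4\,e^{-88\Delta^2\mathbb E_\theta n_{z,i}}.$$
The left side is $o(T^a)$ for all $a>0$, so $\liminf\mathbb E_\theta n_{z,i}/\log T\ge1/(88\Delta^2)$. Finally, $Reg_\theta(T)\ge\Delta\sum_z\sum_{i\ge2}\mathbb E_\theta n_{z,i}$. ∎

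### EC.3.3. Proof of Theorem 2(c)

*Step 1: the instances.* Set
$$\ell=\min\{K,\lfloor N/8\rfloor\},\quad s=B+\ell,\quad v=\frac{\ell}{100BK},\quad\epsilon=\frac1{300}\sqrt{\frac{NZ}{2\ell M}},\quad G=\frac{\epsilon vBK}2=\frac{\epsilon\ell}{200}.$$
Then $H/16\le\ell\le H$, $s\le N/4$, $Bv\le0.01$, $\epsilon\le1$ and $G\le1$.

Let $u_{i,z}\equiv1$. Each type $z$ has a set $A_z$ of $s$ sellers, with $v_{z,i}=v(1+\epsilon)$ for $i\in A_z$ and $v_{z,i}=v$ otherwise. Each epoch consists of customers of a single type, and the types rotate across epochs. Type $z$ thus occupies $M_z\le2M/Z$ epochs.

*Step 2: expansion around the symmetric instance.* Let $J^0_t$ solve (2) for $\epsilon=0$. It does not depend on the pattern. Put $V^0=J_0^0(0)$, and define
$$\beta_{t,i}=J^0_t(x_{t-1}+\mathbf e_{i,c_t})-J^0_t(x_{t-1}),\qquad R_t(S)=\frac{v\sum_{i\in S}\beta_{t,i}}{1+v|S|}.$$
Telescoping $J_t^0(x_t)$ under $\theta$ gives, for every rule and every pattern,
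$$V_\theta(\sigma,c)=V^0-\mathbb E\sum_t\Big(\max_SR_t(S)-R_t(S_t)\Big)+\mathbb E\sum_tb_t,$$
where
$$b_t=\sum_{i\in S_t}p_{c_t,i}(S_t)\beta_{t,i}-R_t(S_t)=\frac{\epsilon v\sum_{i\in S_t\cap A_{c_t}}(\beta_{t,i}-R_t(S_t))}{1+\sum_{i\in S_t}v_{c_t,i}}.$$
By (7), $0\le\beta_{t,i}\le r_i(x_{t-1},c_t)\le\frac12$. Hence
$$V_\theta(\sigma,c)\le V^0+\epsilon v\,\mathbb E\sum_t\sum_{i\in S_t\cap A_{c_t}}r_i(x_{t-1},c_t)\le V^0+G.\tag{12}$$

*Step 3: one rule is nearly optimal on all patterns.* Call a seller *fresh* if she holds no proposal. While at most $\ell$ proposals have been made, let the rule show $B$ fresh sellers from $A_{c_t}$. Afterwards, let it show a maximizer of $R_t$.

In the first phase at least $7\ell$ sellers are fresh, and by symmetry they share one value $\beta$ of $\beta_{t,i}$. In the symmetric instance, an optimal continuation from $x_{t-1}$ after period $t$ produces at most $KBv=\ell/100$ proposals in expectation. Some fresh seller therefore receives none with probability at least $699/700$. Using the same continuation after giving her one proposal shows that $\beta\ge\frac12\cdot\frac{699}{700}$.

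Sellers who are not fresh have $\beta_{t,i}\le1/6$. Thus any $B$ fresh sellers maximize $R_t$, and in the first phase
$$b_t=\frac{\epsilon vB\beta}{(1+Bv)(1+Bv(1+\epsilon))}\ge0.96\,\frac GK.$$
In the second phase $b_t\ge0$, because every member of a maximizer $S_t$ has $\beta_{t,i}\ge R_t(S_t)$.

By Markov's inequality, the second phase is reached with probability at most $2KBv/\ell=0.02$. The rule therefore earns at least $V^0+0.94G$ on every pattern. Together with (12), this gives
$$\rho(\theta)\le0.06G\le1,\qquad V^*_\theta(c)-\rho(\theta)\ge V^0+0.88G.\tag{13}$$

If $K\le N/8$, then $\ell=K$ and the first phase never ends. In each period the rule then gains the largest possible expected increase of $\Phi$, namely $\frac12f(Bv(1+\epsilon))$. So $\rho(\theta)=0$ in this case, as it is when $Z=1$.

*Step 4: exposure.* Fix a policy. Summing over the whole horizon, define
$$Y_{z,i}=\sum_{t:\,c_t=z}\mathbb I[i\in S_t]\,r_i(x_{t-1},z).$$
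Then $\sum_iY_{z,i}\le BKM_z/2$. By (12), the policy's expected number of matches is at most
$$MV^0+\epsilon v\sum_z\sum_{i\in A_z}\mathbb EY_{z,i}.\tag{14}$$

The next bound holds for any sets $A_z$, of any sizes. One epoch contributes at most $K/2$ to $Y_{z,i}$. A display of $i$ raises $f(W_i)$ by at least $(v/1.02)\,r_i$ in expectation, and $f\le1$. The conditional expected remaining contribution of an epoch is therefore at most $1.02/v$.

By Lemma EC.2, the contribution of one epoch has $L^2$ norm at most $\nu=\min\{K/2,\,1.5/v\}$. Consequently
$$\|Y_{z,i}\|_2\le M_z\nu,\qquad s\nu\le\frac{BK}2+\frac{1.5\,\ell}v\le151BK.\tag{15}$$

*Step 5: change of measure.* Draw the sets $A_z$ independently and uniformly among sets of size $s$. Fix $z$ and the sets of the other types. Generate $A_z$ as $A'\cup\{i\}$, where $A'$ is a uniform set of size $s-1$ and $i$ is uniform outside $A'$. The average of $\sum_{l\in A_z}\mathbb EY_{z,l}$ equals $s$ times the average of $\mathbb E_{A'\cup\{i\}}Y_{z,i}$.

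Let $\mathrm{KL}_i=\mathrm{KL}(\mathbb P_{A'}\|\mathbb P_{A'\cup\{i\}})$. Only displays of $i$ to type $z$ contribute to it. If $p\le v$ is the probability of choosing $i$ under $A'$, such a display contributes
$$\log(1+p\epsilon)-p\log(1+\epsilon)\le v\epsilon^2/2.$$
There are at most $BKM_z$ displays to type $z$, and at least $3N/4$ sellers lie outside $A'$. The average of $\mathrm{KL}_i$ over $i\notin A'$ is therefore at most
$$\frac{v\epsilon^2}{2}\cdot\frac{4BKM_z}{3N}\le\frac1{150\cdot300^2}.$$

Write $Q-P=(\sqrt Q-\sqrt P)(\sqrt Q+\sqrt P)$ for these two laws. The Cauchy–Schwarz inequality and (15) give
$$\mathbb E_{A'\cup\{i\}}Y_{z,i}\le\mathbb E_{A'}Y_{z,i}+2M_z\nu\sqrt{\mathrm{KL}_i}.$$
Average over $i$ and $A'$, multiply by $s$, and use Jensen's inequality. The average of $\sum_{l\in A_z}\mathbb EY_{z,l}$ is at most
$$BKM_z\Big(\frac16+\frac{302}{300\sqrt{150}}\Big)\le\frac{BKM_z}4.$$

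By (14), the policy earns at most $M(V^0+G/2)$ on average. By (13), the average of $Reg(T)-\rho(\theta)M$ is then at least $0.38MG\ge c_0\sqrt{NZHM}$. Some instance attains this bound. ∎

## EC.4. Proof of Theorem 3

Let $\theta^\circ\in\mathcal N$ lie in the cube of $\theta$, and write $\rho=\rho(\theta)$. By the definition of $\bar a_m$,
$$\sum_{\vartheta,\eta}\eta\,\lambda_m(\vartheta,\eta)\,(a_m(\vartheta)-\bar a_m)=0.$$
The total weight therefore never increases, and its initial logarithm is at most $2dL$.

Work on $\mathcal G$, where $\theta^\circ$ is never removed. Fix $\eta$ in the grid, and put $y_m=a_m(\theta^\circ)-\bar a_m\in[-H,H]$. Then $\sum_m\log(1+\eta y_m/H)\le2dL$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\sum_m\big(y_m-\eta|y_m|\big)\le\frac{2HdL}\eta.\tag{16}$$

We now bound $y_m$ from below. Lemma EC.1 gives
$$a_m(\theta^\circ)\ge\gamma_m\big(V^*_\theta(c^m)-\rho-3/M\big).$$
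Let $\Delta_m=\Delta_\theta(\sigma_m,c^m)$, and let $\mathbb E_m$ condition on the history before epoch $m$. Apply Lemma 2, based at $\theta$, and use $6\sqrt{H\Delta_mD_m}\le\eta\Delta_m+9HD_m/\eta$. This gives
$$\bar a_m=\gamma_m\mathbb E_mV_{\vartheta_m}(\sigma_m,c^m)\le\gamma_m\big(V^*_\theta(c^m)-(1-\eta)\mathbb E_m\Delta_m+\omega_m\big),$$
where $\omega_m=\mathbb E_m[6\sqrt{HD_m}+11HD_m/\eta]$. Hence
$$y_m\ge(1-\eta)\gamma_m\mathbb E_m\Delta_m-\gamma_m(\rho+3/M+\omega_m).$$

The map $y\mapsto y-\eta|y|$ is increasing. At $y=a-b$ with $a,b\ge0$, it is at least $(1-\eta)a-(1+\eta)b$. So (16) yields
$$(1-\eta)^2\sum_m\gamma_m\mathbb E_m\Delta_m\le(1+\eta)\Big(\rho\Gamma+3+\sum_m\omega_m\Big)+\frac{2HdL}\eta.$$

For $\eta\le1/2$ we have $(1+\eta)/(1-\eta)^2\le1+10\eta$. Lemma 3 with $\delta=1/T$ gives $\mathbb E\sum_m\mathbb I[\mathcal G_m]D_m\le C\Lambda'$. The event $\mathcal G^c$ contributes at most $1$ to the regret. Taking expectations and applying the Cauchy–Schwarz inequality,
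$$Reg(T)\le\rho\Gamma+C\Big(\eta\rho M+\sqrt{HM\Lambda'}+\frac{H\Lambda'}\eta\Big).$$

Choose the smallest grid point $\eta$ that is at least $\eta_0=\min\{\frac12,\sqrt{H\Lambda'/((1+\rho)M)}\}$. Either $\eta\le2\eta_0$, or $\eta\le1/(2T)$ and then $\eta\rho M\le1$. The stated bound follows in both cases. ∎

## EC.5. Proof of Theorem 4

*Optimism.* Suppose that $\mathcal G_m$ holds, and consider a period of epoch $m$ with type $z$ and matrix $x$. We omit $z$ and $x$ from the notation. Then $v_i^+\ge v_i$ and $r_i\le r_i^+\le1$.

Let $R^*=\max_S\Delta\mathcal M(S,x,z)$, attained at $S^*$. Then $\sum_{i\in S^*}v_i(r_i-R^*)=R^*$. Deleting the sellers with $r_i<R^*$ leaves a set $S'$ with $\sum_{i\in S'}v^+_i(r_i^+-R^*)\ge R^*$. The optimistic value of $S'$, and hence that of the chosen set $S_t$, is thus at least $R^*$. It follows that
$$R^*-\Delta\mathcal M(S_t,x,z)\le\sum_{i\in S_t}\big[(v_i^+-v_i)+v_i(r_i^+-r_i)\big].\tag{17}$$
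By (1), $r_i^+-r_i$ is at most $2K+2$ times the largest side of $\Theta_m$ among the coordinates $u_{i,z'}$ with $z'=z$ or $x_{i,z'}>0$.

*Counting mistakes.* Call the period a *mistake* if the left side of (17) is positive. There are finitely many triples $(S,x,z)$, so a mistake costs at least some $\delta_0>0$ that depends only on the instance. Call a coordinate *wide* in epoch $m$ if its side in $\Theta_m$ is at least $\kappa=\delta_0/(N(2K+3))$. By (17), at a mistake some $i\in S_t$ satisfies one of the following:

1. The coordinate $v_{z,i}$ is wide.
2. We have $v_{z,i}>0$, and some $u_{i,z'}$ with $z'=z$ or $x_{i,z'}>0$ is wide.

In the first case, the wide coordinate receives a record if the customer proposes to nobody. In the second, it receives one if the customer proposes to $i$ and $i$ later stays unmatched. Let $v_{\min}$ be the smallest positive entry of $\mathbf V$; if there is none, no mistakes occur. Given the history at the first mistake of an epoch, a wide coordinate receives a record in that epoch with probability at least
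$$p_0=\frac{v_{\min}}{(1+N)(1+K)}.$$

The derivative of $w\mapsto\arctan\sqrt w$ is at least $1/(2\sqrt K(1+K))$ on $(0,K]$. By (5), each index $j$ of a wide coordinate therefore has $n_j(m)\le n_0$, where $n_0=64K(1+K)^2L/\kappa^2$. So wide coordinates receive records in at most $d(1+n_0)$ epochs.

The expected number of epochs $m$ in which $\mathcal G_m$ holds and a mistake occurs is thus at most $d(1+n_0)/p_0$. Each costs at most $K$, and $\mathcal G^c$ contributes at most $1$. Therefore
$$SReg(T)\le1+\frac{Kd(1+n_0)}{p_0}\le\alpha\log(2T).$$

*The reward guarantee.* This is the greedy guarantee of Aouad and Saban (2023), with an error term. In a given epoch, run the clairvoyant on an independent copy of the market. Let $\zeta_t^*$ be its customers' choices and $x^*$ its final proposal matrix, and set $r_0=0$ for the outside option. By monotonicity and concavity of $f$,
$$\Phi(x^*)\le\Phi(x_K+x^*)\le\Phi(x_K)+\sum_tr_{\zeta_t^*}(x_{t-1},c_t).$$
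By independence, the $t$-th term of the sum has expectation at most $\mathbb E\max_S\Delta\mathcal M(S,x_{t-1},c_t)$. Also $\mathbb E\sum_t\Delta\mathcal M(S_t,x_{t-1},c_t)=\mathbb E\Phi(x_K)$. Multiplying by $\gamma_m$ and summing over epochs gives
$$\sum_m\gamma_mV^*_\theta(c^m)\le2\sum_m\gamma_m\,\mathbb EX_m+SReg(T).\qquad∎$$
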